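\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\efm}{\varepsilon_{\rm FM}}

\begin{document}

\title{Residual Local Flow Matching: Blockwise Least Squares with Polylogarithmically Many Near-Identity Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Flow Matching (LFM) trains a generative flow one block at a time, each on the data transported by the earlier blocks. Its premise is that a few local steps, learned by regression, suffice in high dimension. We establish this premise for a residual variant of LFM. Every block is a map $x\mapsto x+u(x)$ with $u$ being $1/2$-Lipschitz, fitted by constrained least squares. Let $Q<\infty$ bound the sum of the dimension, the second moment and the Fisher information of the data, and put $\ell=\log(Q/(\eta\eps))$. Suppose each regression attains a fraction $\eta$ of the best population loss reduction in its constraint set, up to an additive error $c_0\eta^2\eps/\ell^3$. Then training halts after $O(\ell^4/\eta^2)$ blocks, and the generated distribution has Kullback--Leibler (KL) error at most $\eps$. Nothing is assumed about the intermediate densities. The same depth is obtained from ordinary flow matching followed by distillation, provided their $L^2$ errors are polynomially small. The proof rests on a distribution-free regularity theorem: a time average of the flow matching velocity agrees, outside a small set, with a field whose Lipschitz constant is logarithmic in the dimension, the second moment and the ratio of the noise levels.
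\end{abstract}

\section{Introduction}

Flow Matching (FM) \cite{lipman,albergo} learns an invertible transport between data and noise by least-squares regression. Xu, Cheng and Xie \cite{lfm} proposed to split the transport into blocks and to train them in sequence. In their Local Flow Matching (LFM), each block receives the pushforward of the data through all previous blocks and learns to imitate a short run of the Ornstein--Uhlenbeck (OU) process. Each block should then be simple, and later blocks can repair the mistakes of earlier ones.

The theory in \cite{lfm} captures part of this picture. An FM error $\efm$ gives a $\chi^2$ error $O(\efm^{1/2})$ after $O(\log(1/\efm))$ blocks. However, the result assumes Gaussian envelopes, score bounds and density-ratio bounds for the \emph{learned} densities, and its constants can be exponential in the dimension $d$. It also says nothing about the blocks being simple, since a block is an ODE flow whose distortion is not bounded. Once we insist on blocks close to the identity, it is unclear whether stepwise training succeeds at all. It might reach a distribution that no such block can appreciably improve, or it might stir the remaining error into ever finer scales. This leads to our question:

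\begin{quote}
Can a small number of near-identity blocks, each trained by a simulation-free regression and then frozen, learn a general high-dimensional distribution in KL divergence?
\end{quote}

We answer affirmatively for a residual variant of LFM, at the level of population losses. The contributions are the following.

\begin{itemize}
\item \emph{Convergence with polylogarithmic depth.} Suppose the second moment and Fisher information of the data are polynomial in $d$. Then the algorithm reaches KL error $\eps$ with $O(\log^4(d/\eps))$ residual blocks, each $1/2$-Lipschitz (Theorem \ref{thm:main}). It suffices that each regression realizes a constant fraction of the loss reduction available in its constraint set, up to an additive error $\eps/\mathrm{polylog}(d/\eps)$. We assume no log-concavity, isoperimetry or Lipschitz score, and nothing about the learned densities.

\item \emph{A guarantee from the flow matching loss.} Each block may instead be obtained by ordinary FM followed by a constrained distillation. The depth is the same when the errors of these two stages are $\widetilde O(\eps/\sqrt{d+\KL(p\|q)})$, where $p$ is the data and $q$ the noise. The FM network only needs polynomial growth.

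\item \emph{Distribution-free regularity.} For every density with finite second moment, a time average of the FM velocity coincides, outside a set of mass $\beta$, with a globally Lipschitz field. The Lipschitz constant is logarithmic in $d$, the second moment, $1/\beta$ and the ratio of the noise levels (Theorem \ref{thm:lip}). When the Fisher information is also finite, it follows that one block can remove an inverse-logarithmic fraction of the KL divergence in excess of $\eps$ (Corollary \ref{cor:gain}).
\end{itemize}

We do not bound the network size or the sample size needed for an individual regression, and the algorithm is not the unmodified one of \cite{lfm}. Section \ref{sec:discuss} returns to these points.

\paragraph*{Notations}
We identify distributions with their densities. We write $q=\mathcal N(0,I_d)$, and $g$ denotes a sample of $q$ independent of everything else. For a density $\rho$ we set
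\[
H(\rho)=\KL(\rho\|q),\quad J(\rho)=4\int|\nabla\sqrt\rho|^2,\quad M_2(\rho)=\E_\rho|x|^2,\quad D(\rho)=d+M_2(\rho).
\]
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $T_\#\rho$ is the pushforward. The constants $C,C_0,C_1,c_0$ are absolute, and $C$ may change from line to line.

\subsection{Related works}

\paragraph{Stepwise flow models}
Greedy construction of flows goes back to Gaussianization \cite{gopinath} and to \cite{tabak}. Boosting interpretations appear in \cite{johnson}, and score learning on the current pushforward appears in \cite{boffi}. The guarantees closest to ours are \cite{lfm} and \cite{cheng}. The latter proves KL convergence for a proximal scheme in Wasserstein space. Its blocks are trained by likelihood, have no bound on their distortion, and are assumed to satisfy a first-order optimality condition approximately. Greedy constructions with well-conditioned blocks are known to converge in weaker senses: in maximum mean discrepancy for residual blocks \cite{kong}, and in a loss-improvement criterion for coupling blocks \cite{draxler}. Approximation by bi-Lipschitz flows is studied in \cite{iske}. The loss of regularity in explicit Wasserstein gradient steps, which we have to overcome, is pointed out in \cite{xuli}.

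\paragraph{Guarantees for diffusion and flow samplers}
Stochastic diffusion samplers admit KL bounds under $L^2$ score error \cite{benton}. For the probability flow ODE, $L^2$ error alone does not control total variation \cite{li}. Given accurate scores of the noised data, the worst-case number of queries is $\widetilde\Theta(\sqrt d)$ \cite{xun,settling}. That lower bound does not apply here, because our blocks are trained on successive pushforwards and are not scores of the original data.

\paragraph{Regularity along the diffusion}
At a single noise level, the posterior covariance of the noise can have mean squared Frobenius norm of order $d^{3/2}$ \cite{regularity}. Bounds integrated over noise levels are known for the Frobenius norm \cite{benton,regularity}. We need an operator-norm bound, and we need it between pairs of points. We use stochastic localization \cite{eldan,alaoui} together with Lieb's concavity theorem \cite{lieb}, whose use for matrix martingales we borrow from \cite{tropp}. The integrated posterior covariance also governs the derivative of the Brownian transport map, studied under convexity-type hypotheses in \cite{mikulincer}. Lemma \ref{lem:avg} is the semigroup mechanism behind the HSI inequality of \cite{lnp}. Corollary \ref{cor:gain} can be read as a version of that inequality with test fields that are Lipschitz in operator norm.

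\section{Preliminaries}\label{sec:prelim}

\paragraph{Residual blocks}
If $u\in C^1(\R^d;\R^d)$ and $\|\nabla u\|\le1/2$, then $T=\mathrm{Id}+u$ is a diffeomorphism \cite{behrmann}. The point $T^{-1}(y)$ is the limit of the iteration $x\leftarrow y-u(x)$, whose error halves at each evaluation.

\paragraph{OU process and flow matching}
Let $x\sim\rho$ with $M_2(\rho)<\infty$. Put $\sigma_t^2=1-e^{-2t}$ and $x_t=e^{-t}x+\sigma_tg$, and let $\rho_t$ be the law of $x_t$. FM along this path minimizes $\int\E|\hat v_t(x_t)-\dot x_t|^2dt$. The minimizer is
\[
v_t(y)=\E[\dot x_t\mid x_t=y]=-\nabla\log(\rho_t/q)(y),
\]
and the excess loss is $\int\E_{\rho_t}|\hat v_t-v_t|^2dt$. The ratio $\sigma_t^2/t$ is decreasing, and $\sigma_t^2\ge t$ for $t\le1/2$.

Write $I(\rho)=J(\rho)+M_2(\rho)-2d\ge0$ for the relative Fisher information. We use de Bruijn's identity, the logarithmic Sobolev inequality and their standard consequences \cite{bgl}:
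\begin{equation}\label{eq:ou}
\begin{gathered}
H(\rho_{t_0})-H(\rho_{t_1})=\int_{t_0}^{t_1}\E_{\rho_t}|v_t|^2dt,\qquad H(\rho)\le\tfrac12I(\rho),\\
H(\rho)-H(\rho_t)\le tI(\rho),\qquad H(\rho_t)\le e^{-2t}H(\rho).
\end{gathered}
\end{equation}
We also use the entropy inequality $\E_\mu F\le\KL(\mu\|\mu')+\log\E_{\mu'}e^F$. With $F=|x|^2/4$ and $\mu'=q$ it gives
\begin{equation}\label{eq:moment}
D(\rho)\le3d+4H(\rho).
\end{equation}

\paragraph{Stochastic localization}
Let $X\sim\rho$, let $W$ be an independent Brownian motion, and set
\[
\theta_s=sX+W_s,\qquad \Lambda_s(\theta)=\log\int e^{\theta\cdot y-s|y|^2/2}\rho(dy).
\]
The mean and covariance of $X$ given $\theta_s$ are $\nabla\Lambda_s(\theta_s)$ and $A_s:=\nabla^2\Lambda_s(\theta_s)$. In the filtration of $\theta$, for $s>0$,
\begin{equation}\label{eq:sl}
dA_s=-A_s^2\,ds+d(\text{continuous local martingale}),
\end{equation}
see \cite{eldan,alaoui}. For every $x\in\R^d$, we write $\E_x$ for the expectation when $\theta_s=sx+W_s$.

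By Jensen's inequality, the posterior expectation of $e^{s|y-\theta/s|^2/2}$ is at most $e^{s\E|X-\theta/s|^2/2}$. Hence all derivatives of $\Lambda_s$ grow polynomially in $\theta$, locally uniformly in $s>0$. This justifies differentiation under Gaussian expectations below.

\section{Residual Local Flow Matching}\label{sec:method}

\subsection{The loss of one block}

Given the current density $\rho$, we fit the block $\mathrm{Id}+u$ with the least-squares loss
\begin{equation}\label{eq:loss}
\calL_\rho(u)=\E_{x\sim\rho,\,g}\Big[\tfrac12|x+u(x)|^2+\big|\nabla u(x)g-\tfrac12g\big|^2\Big].
\end{equation}
It takes one Jacobian--vector product per sample, and involves no ODE and no determinant. When $J(\rho)<\infty$, integration by parts as in score matching \cite{hyvarinen} gives
\[
\calL_\rho(u)=\tfrac12\E_\rho|u-v_0|^2+\E_\rho\|\nabla u\|_F^2+\text{const}.
\]
So \eqref{eq:loss} matches the instantaneous OU velocity of the current density, with a Jacobian penalty of the kind used in \cite{finlay}. The \emph{gain} of $u$ is
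\[
G_\rho(u):=\calL_\rho(0)-\calL_\rho(u)=S_\rho(u)-\|u\|_\rho^2,
\]
where
\[
S_\rho(u)=\E_\rho[\nabla\cdot u-x\cdot u],\qquad \|u\|_\rho^2=\E_\rho\big[\tfrac12|u|^2+\|\nabla u\|_F^2\big].
\]
For $\kappa\in(0,1/2]$ and $B>0$, the regression is carried out over the convex set $\calU(\kappa,B)$ of $C^1$ fields such that, for all $x,y,z$,
\[
\|\nabla u(x)\|\le\tfrac12,\qquad z\cdot\nabla u(x)z\ge-\kappa|z|^2,\qquad \|\nabla u(x)-\nabla u(y)\|\le B|x-y|.
\]
The parameter $\kappa$ limits how much the block may compress, and $1/B$ is its resolution.

\subsection{Flow matching followed by distillation}

A block can also be obtained in two stages, similarly to the training and distillation stages of \cite{lfm}. Let $K_tf(x)=e^{-t}\E f(e^{-t}x+\sigma_tg)$. These operators form a semigroup, and
\begin{equation}\label{eq:gradK}
\nabla K_tf(x)=e^{-2t}\sigma_t^{-1}\E\big[f(e^{-t}x+\sigma_tg)\,g^\top\big].
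\end{equation}
For a time window $0<t_0<t_1<\infty$, define the \emph{averaged velocity} and the \emph{width} of the window by
\[
V_\rho^{[t_0,t_1]}=\int_{t_0}^{t_1}K_tv_t\,dt,\qquad w=\log(\sigma_{t_1}^2/\sigma_{t_0}^2).
\]
The first stage learns $\hat v_t$ by FM on the window, which defines $\hat V=\int_{t_0}^{t_1}K_t\hat v_t\,dt$. The second stage minimizes $\|u-h\hat V\|_\rho^2$ over $\calU(\kappa,B)$, for a step size $h$. By \eqref{eq:gradK}, both $\hat V(x)$ and $\nabla\hat V(x)$ are expectations of single evaluations of $\hat v$. The second stage is therefore a simulation-free least-squares problem too.

\subsection{Stepwise training}

Fix a target accuracy $\eps\in(0,1]$, a learner strength $\eta\in(0,1]$, and a bound $Q\ge d+M_2(p_0)+J(p_0)$ for the data density $p_0$. Note that $Q\ge3d$. With $C_0$ a large absolute constant, set
\begin{equation}\label{eq:params}
\ell=\log\frac Q{\eta\eps},\qquad L=C_0\ell,\qquad m=\frac{96L\ell}\eta,\qquad B_0=Q.
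\end{equation}
Each step of Algorithm \ref{alg} trains two candidates. The \emph{coarse} candidate keeps the current resolution and barely compresses. The \emph{fine} candidate may use a higher resolution, and is accepted only if it gains at least $m$ times as much.

\begin{algorithm}[h]
\caption{Residual LFM}\label{alg}
\begin{algorithmic}[1]
\FOR{$n=0,1,2,\dots$}
\STATE On $p_n$, train $u^c\in\calU(\frac1{2m},B_n)$ and $u^f\in\calU(\frac12,e^LB_n)$, with reported gains $\hat G^c$ and $\hat G^f$.
\STATE Let $\Gamma=\max\{\hat G^f,m\hat G^c\}$. If $\Gamma\le\eta\eps/(24L)$, stop and set $N=n$.
\STATE Let $u$ be a candidate attaining $\Gamma$, and let $\calU(\kappa,B)$ be its class.
\STATE Set $T_{n+1}=\mathrm{Id}+u$, \ $p_{n+1}=(T_{n+1})_\#p_n$, \ $B_{n+1}=B/(1-\kappa)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the two-stage implementation, the windows and step sizes are
\begin{equation}\label{eq:windows}
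\text{coarse: }[2B_n^{-2},L],\ \ h=\frac1{3Lm};\qquad\quad
\text{fine: }[2e^{-2L}B_n^{-2},2B_n^{-2}],\ \ h=\frac1{3L}.
\end{equation}

\section{Theoretical guarantee}\label{sec:theory}

The proofs of the results in this section are in Section \ref{sec:proofs}.

\subsection{Forward and reverse processes}\label{sec:summary}

Training produces the forward sequence $p_0,\dots,p_N$. Generation applies the inverse blocks to noise, so the generated density is $q_0=(T_1^{-1}\circ\cdots\circ T_N^{-1})_\#q$. As in \cite{lfm}, inverses are taken to be exact. KL divergence is invariant under diffeomorphisms, so
\begin{equation}\label{eq:dpi}
\KL(p_0\|q_0)=H(p_N).
\end{equation}
Our assumption concerns only the quality of the individual regressions.

\begin{assumption}\label{ass}
One of the following holds throughout Algorithm \ref{alg}. Here $\rho$ is the current density, $\calU$ is the class of a candidate, $u\in\calU$ is the trained field, and $\hat G$ is its reported gain.
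\begin{itemize}
\item[(A1)] \emph{Weak regression.} We have
\[
\eta\sup_\calU G_\rho-\xi\le\hat G\le G_\rho(u),\qquad\text{where } \xi\le c_0\eta^2\eps/\ell^3.
\]
\item[(A2)] \emph{FM and distillation.} We have $\eta=1$. On the window in \eqref{eq:windows}, $\hat v$ is measurable with polynomial growth, and
\[
\int\E_{\rho_t}|\hat v_t-v_t|^2dt\le\efm^2,\qquad \|u-h\hat V\|_\rho\le\inf_{u'\in\calU}\|u'-h\hat V\|_\rho+\efm.
\]
Moreover $G_\rho(u)-\efm\le\hat G\le G_\rho(u)$, and $\efm\le c_0\eps/(\ell^3\sqrt{d+H(p_0)})$.
\end{itemize}
\end{assumption}

With $\eta=1$, the number $\xi$ is the excess loss over the best member of $\calU$, plus the error in estimating the gain. Either condition can be met for every $\rho$ by solving the regressions accurately enough. So neither hides a regularity requirement on $p_n$. The errors may otherwise be adversarial.

The first lemma describes the effect of an arbitrary admissible block.

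\begin{lemma}[One block]\label{lem:block}
Let $M_2(\rho),J(\rho)<\infty$, $u\in\calU(\kappa,B)$ and $\rho'=(\mathrm{Id}+u)_\#\rho$. Then
\[
H(\rho')\le H(\rho)-G_\rho(u),\qquad \sqrt{J(\rho')}\le\frac{\sqrt{J(\rho)}+2dB}{1-\kappa}.
\]
\end{lemma}

Thus regression gain converts directly into likelihood. The main difficulty is to show that some \emph{Lipschitz} field has a large gain.

\subsection{A good local block always exists}\label{sec:exists}

Without the Lipschitz constraint, the averaged velocity would do.

\begin{lemma}[Averaging]\label{lem:avg}
Let $M_2(\rho)<\infty$, and let $[t_0,t_1]$ have width $w$. For measurable fields $f_t$ of polynomial growth, uniformly in $t$,
\begin{equation}\label{eq:bessel}
\Big\|\int_{t_0}^{t_1}K_tf_t\,dt\Big\|_\rho^2\le\frac w2\int_{t_0}^{t_1}\E_{\rho_t}|f_t|^2dt.
\end{equation}
For $V=V_\rho^{[t_0,t_1]}$, $0<h\le1/w$, and any field $u$ with $\|u-hV\|_\rho\le1$,
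\begin{equation}\label{eq:gain}
G_\rho(u)\ge\frac h2\big(H(\rho_{t_0})-H(\rho_{t_1})\big)-3\sqrt{D(\rho)}\,\|u-hV\|_\rho.
\end{equation}
\end{lemma}

The next theorem shows that the Lipschitz constraint costs only a logarithm.

\begin{theorem}[Regularity of the averaged velocity]\label{thm:lip}
There is an absolute constant $C_1\ge1$ with the following property. Let $\rho$ be any density on $\R^d$ with $M_2(\rho)<\infty$. Let $V=V_\rho^{[t_0,t_1]}$ for a window of width $w$, and let $\beta\in(0,1/2]$. Then there is a Lipschitz gradient field $f$ such that
\[
\rho(f\ne V)\le\beta,\qquad\|f-V\|_\rho\le\beta,
\]
and, almost everywhere on $\R^d$,
\[
-C_1\log\Big(\frac{D(\rho)(2+w)}\beta\Big)I_d\preceq\nabla f\preceq\frac w2I_d.
\]
\end{theorem}

The two bounds are asymmetric. Expansion is bounded by the width $w$, whereas compression depends on the width only through $\log(2+w)$. Smoothing $f$ produces an admissible block.

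\begin{proposition}[Comparison block]\label{prop:comp}
Let $M_2(\rho)<\infty$, $\tau,\beta\in(0,1/2]$ and $2\tau<t<\infty$. Suppose
\[
w\ge\log\frac{\sigma_t^2}{\sigma_\tau^2},\qquad \lambda\ge C_1\log\frac{2D(\rho)(2+w)}\beta,\qquad 0<h\le\min\Big\{\frac1w,\frac1{2\lambda}\Big\}.
\]
Then some $u\in\calU(h\lambda,\tau^{-1/2})$ satisfies $\|u-hV_\rho^{[2\tau,t]}\|_\rho\le\beta$.
\end{proposition}

\begin{corollary}[The best gain determines the KL divergence]\label{cor:gain}
Let $d+M_2(\rho)+J(\rho)\le Q<\infty$ and $\eps\in(0,1]$. Let $G^*$ be the supremum of $G_\rho$ over $\bigcup_B\calU(\frac12,B)$. Then
\[
G^*\le H(\rho)\le C\log(Q/\eps)\,G^*+\eps.
\]
\end{corollary}

\subsection{Generation guarantee}\label{sec:generation}

Corollary \ref{cor:gain} cannot simply be iterated. By Lemma \ref{lem:block}, a block that resolves the finest scale of $p_n$ may multiply the Fisher information by a factor polynomial in $d/\eps$. The guaranteed relative gain at step $n$ would then be of order $1/(n\ell)$, which does not even give polynomial depth.

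The two candidates remove this obstruction. If most of $H(p_n)$ lies at scales that are already resolved, the coarse candidate removes a fraction of order $1/(Lm)$. By the asymmetry in Theorem \ref{thm:lip}, it needs almost no compression to do so. Otherwise most of $H(p_n)$ lies in a window of width $O(L)$ just beyond the current resolution. The fine candidate then removes a fraction of order $1/L$, however rough $p_n$ has become. In both cases the growth of $\log B_n$ is paid for by a proportional decrease of $\log(H(p_n)+\eps)$.

\begin{theorem}[Generation guarantee]\label{thm:main}
There are absolute constants $C_0,c_0>0$ such that the following holds. Let $p_0$ be a density with $d+M_2(p_0)+J(p_0)\le Q<\infty$, and let $\eps,\eta\in(0,1]$. Under Assumption \ref{ass}, Algorithm \ref{alg} stops after
\[
N\le\frac{m^2}2=O\Big(\frac1{\eta^2}\log^4\frac Q{\eta\eps}\Big)
\]
blocks, and the generated density satisfies $\KL(p_0\|q_0)\le\eps$.
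\end{theorem}

Under (A1) with constant $\eta$, the attainable KL error is thus linear in the excess loss $\xi$, up to logarithmic factors. The dimension enters only through these factors. As in \cite{lfm}, data without a regular density are handled by a short initial diffusion.

\begin{corollary}[Data up to initial diffusion]\label{cor:early}
Let $P$ be any distribution with $M_2(P)<\infty$, let $\delta\in(0,1/2]$, and let $p_0$ be its OU evolution at time $\delta$. Then Theorem \ref{thm:main} applies with $Q=M_2(P)+2d/\delta$, and the Wasserstein-2 distance satisfies $\mathcal W_2(P,p_0)^2\le\delta^2M_2(P)+2\delta d$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:summary}}

\begin{proof}[Proof of Lemma \ref{lem:block}]
If $\|M\|\le1/2$, then $|\tr M^k|\le2^{2-k}\|M\|_F^2$ for $k\ge2$. The power series of the logarithm therefore gives $\log\det(I_d+M)\ge\tr M-\|M\|_F^2$. With $T=\mathrm{Id}+u$, the change of variables formula yields
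\[
H(\rho')-H(\rho)=\E_\rho\big[x\cdot u+\tfrac12|u|^2-\log\det\nabla T\big]\le-G_\rho(u).
\]

The constraints on $u$ give $\|(\nabla T)^{-1}\|\le1/(1-\kappa)\le2$, so $\log\det\nabla T$ is $2dB$-Lipschitz. Hence $\sqrt{\rho'}=\big(\sqrt\rho\,(\det\nabla T)^{-1/2}\big)\circ T^{-1}$ has a square-integrable weak gradient, and $\rho$-almost everywhere
\[
(\nabla\log\rho')\circ T=(\nabla T)^{-\top}\big(\nabla\log\rho-\nabla\log\det\nabla T\big).
\]
Taking $L^2(\rho)$ norms proves the second claim.
\end{proof}

\subsection{Proofs in Section \ref{sec:exists}}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Apply Jensen's inequality to $K_tf$, and Bessel's inequality to each row of \eqref{eq:gradK}. This gives
\[
\|K_tf\|_\rho^2\le\Big(\frac{e^{-2t}}2+\frac{e^{-4t}}{\sigma_t^2}\Big)\E_{\rho_t}|f|^2\le\frac{e^{-2t}}{\sigma_t^2}\E_{\rho_t}|f|^2.
\]
Since $\int_{t_0}^{t_1}e^{-2t}\sigma_t^{-2}dt=w/2$, the Minkowski and Cauchy--Schwarz inequalities give \eqref{eq:bessel}.

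Next, $\dot x_t=-e^{-t}x+e^{-2t}\sigma_t^{-1}g$. So \eqref{eq:gradK} shows that
\[
S_\rho(K_tf)=\E[f(x_t)\cdot\dot x_t]=\E_{\rho_t}[f\cdot v_t].
\]
By \eqref{eq:ou}, $S_\rho(V)=H(\rho_{t_0})-H(\rho_{t_1})$, and \eqref{eq:bessel} gives $\|V\|_\rho^2\le\frac w2S_\rho(V)$. Therefore $G_\rho(hV)\ge\frac h2S_\rho(V)\ge0$. In particular $\calL_\rho(hV)\le\calL_\rho(0)\le D(\rho)/2$.

The function $\sqrt{\calL_\rho}$ is $1$-Lipschitz for $\|\cdot\|_\rho$. With $r=\|u-hV\|_\rho\le1$ we get
\[
\calL_\rho(u)\le\calL_\rho(hV)+\sqrt{2D(\rho)}\,r+r^2\le\calL_\rho(hV)+3\sqrt{D(\rho)}\,r,
\]
which proves \eqref{eq:gain}.
\end{proof}

We turn to Theorem \ref{thm:lip}. The plan is to write $V$ as a gradient, to show that at most points its potential lies above a tangent paraboloid on all of $\R^d$, and to take a convex envelope.

Write $D=D(\rho)$. For $0<a\le b$ define
\[
\Sigma_{a,b}=\int_a^bA_s\,ds,\qquad w_{a,b}=\log\frac{1+b}{1+a}.
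\]
Change variables to $s=e^{-2t}/\sigma_t^2$, so that $1+s=\sigma_t^{-2}$ and $|dt|=ds/(2s(1+s))$. The window $[t_0,t_1]$ becomes an interval $[a,b]$ with $w_{a,b}=w$. We may take $x_t=\theta_s/\sqrt{s(1+s)}$, and Tweedie's formula then reads
\[
v_t(x_t)=\sqrt{s(1+s)}\,\Big(\frac{\theta_s}{1+s}-\nabla\Lambda_s(\theta_s)\Big).
\]
Let $\varphi_s(x)=s^{-2}\E_x\Lambda_s(\theta_s)$. This function is convex, with $\nabla^2\varphi_s(x)=\E_xA_s$. We obtain
\begin{equation}\label{eq:psi}
V=\tfrac12\nabla\psi,\qquad\psi(x)=\int_a^b\frac s{1+s}\Big(\frac{|x|^2}{2(1+s)}-\varphi_s(x)\Big)ds,\qquad\nabla^2\psi\preceq wI_d.
\end{equation}
Define the remainder $R_s(x,z)=\varphi_s(x+z)-\varphi_s(x)-\nabla\varphi_s(x)\cdot z\ge0$ and the \emph{excess}
\[
\Delta_{a,b}(x,z)=\int_a^b\frac s{1+s}\Big(R_s(x,z)-\frac{|z|^2}{2s}\Big)ds.
\]
Since $\int_0^\infty(1+s)^{-2}ds=1$,
\begin{equation}\label{eq:psi-lower}
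\psi(x+z)-\psi(x)-\nabla\psi(x)\cdot z\ge-\Delta_{a,b}(x,z)-\tfrac12|z|^2.
\end{equation}
The next three lemmas bound the excess. They hold for all $0<a\le b<\infty$.

\begin{lemma}[Integrated posterior covariance]\label{lem:lieb}
For every probability measure $\rho$ with finite second moment,
\[
\E\tr\exp(\Sigma_{a,b})\le D(\rho)\,e^{w_{a,b}}.
\]
\end{lemma}

\begin{proof}
Lieb's theorem \cite[Theorem 6]{lieb} states that $F(\Sigma,Z)=\tr\exp(\Sigma+\log Z)$ is concave in $Z\succ0$ for every symmetric $\Sigma$. Put $Z_s=I_d+(b-s)A_s$ for $s\in[a,b]$. By \eqref{eq:sl}, the drift of $Z_s$ is $-A_sZ_s$. Since $A_s$ commutes with $Z_s$, the derivative of the matrix logarithm at $Z_s$ in this direction is $-A_s$. It cancels $\partial_s\Sigma_{a,s}=A_s$ exactly.

In It\^o's formula for $F(\Sigma_{a,s},Z_s)$, the first-order drift therefore vanishes. The second-order term is nonpositive by concavity. So this process is a nonnegative local supermartingale, and
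\[
\E\tr e^{\Sigma_{a,b}}\le\E\tr Z_a=d+(b-a)\E\tr A_a.
\]
Comparing the posterior mean with the estimators $0$ and $\theta_a/a$ gives
\[
\E\tr A_a\le\min\{M_2(\rho),d/a\}\le D(\rho)/(1+a).
\]
The claim follows because $d\le D(\rho)$.
\end{proof}

\begin{lemma}[Displacements below the noise scale]\label{lem:small}
For all $x,z$ with $b|z|^2\le1$,
\[
\Delta_{a,b}(x,z)\le\frac{|z|^2}2\Big(\log\E_x\tr e^{\Sigma_{a,b}}-w_{a,b}+\frac12\Big).
\]
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
\Delta_{a,b}(x,z)\le|z|^2\int_0^1(1-\alpha)\,\E_{x+\alpha z}\|\Sigma_{a,b}\|\,d\alpha-\frac{|z|^2}2w_{a,b}.
\]
The laws of $(\theta_s)_{s\le b}$ under $\E_{x+\alpha z}$ and under $\E_x$ have KL divergence $\alpha^2|z|^2b/2\le1/2$. The entropy inequality gives $\E_{x+\alpha z}\|\Sigma_{a,b}\|\le\frac12+\log\E_x\tr e^{\Sigma_{a,b}}$.
\end{proof}

For larger displacements, the segment from $x$ to $x+z$ may pass through regions that are very unlikely under $\rho$, where Lemma \ref{lem:lieb} gives no information. We therefore move the measure along with the point, and apply the lemma to each intermediate measure.

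\begin{lemma}[Displacements above the noise scale]\label{lem:large}
Let $X\sim\rho$, and let $z=z(X)$ be measurable with $|z|\le r$. Put $\zeta^2=\E|z|^2$ and $\nu=\mathbb P(z\ne0)$. Then
\begin{equation}\label{eq:large1}
\E\Delta_{a,b}(X,z)\le10\,\zeta\nu^{1/4}\sqrt{d/(1+a)}.
\end{equation}
If in addition $a\ge r^{-2}$ and $\zeta>0$, then
\begin{equation}\label{eq:large2}
\E\Delta_{a,b}(X,z)\le\zeta^2\Big(6+\frac12\log\frac{2(D+r^2)\,d\,r^4}{\zeta^4}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$. For $\alpha\in[0,1]$, let $\mu^\alpha$ be the density of $Y^\alpha=X+\alpha z+g/\sqrt s$, and let $k(\alpha)=\E\log\mu^\alpha(Y^\alpha)$. Let $A_s^\alpha$ and $\Sigma^\alpha_{a,b}$ denote the localization quantities of $X+\alpha z$.

We have $\log\mu^0(y)=\Lambda_s(sy)-s|y|^2/2+\text{const}$. Hence
\[
F(x):=\E\log\mu^0(x+g/\sqrt s)=s^2\varphi_s(x)-s|x|^2/2+\text{const}.
\]
Clearly $\E F(X)=k(0)$. Also $\E F(X+z)\le k(1)$, because $\KL(\mu^1\|\mu^0)\ge0$.

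Write $\chi=\partial_\alpha\log\mu^\alpha$. Differentiating the Gaussian kernel gives
\[
\nabla\log\mu^\alpha(Y^\alpha)=-\sqrt s\,\E[g\mid Y^\alpha],\qquad\chi(Y^\alpha)=\sqrt s\,\E[z\cdot g\mid Y^\alpha].
\]
The second derivatives of $\log\mu^\alpha$ at $Y^\alpha$ are likewise polynomials in conditional moments of $(z,g)$. They are bounded in $L^2$ uniformly in $\alpha$, so $k$ may be differentiated twice under the expectation.

Since $\E\chi(Y^\alpha)=0$, we have $k'(\alpha)=\E[z\cdot\nabla\log\mu^\alpha(Y^\alpha)]$. In particular $k'(0)=\E[z\cdot\nabla F(X)]$, and therefore
\begin{equation}\label{eq:twopoint}
s^2\Big(\E R_s(X,z)-\frac{\zeta^2}{2s}\Big)\le k(1)-k(0)-k'(0).
\end{equation}

\noindent$\bullet$ \emph{First-order bound.}
By H\"older's inequality and $\E|g|^4\le4d^2$, we have $|k'(\alpha)|\le\zeta\nu^{1/4}\sqrt{2ds}$. Hence
\begin{equation}\label{eq:first}
\E R_s-\frac{\zeta^2}{2s}\le3\zeta\nu^{1/4}\sqrt d\,s^{-3/2}.
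\end{equation}
Moreover $\int_a^\infty s^{-1/2}(1+s)^{-1}ds=2\arcsin\big((1+a)^{-1/2}\big)\le\pi/\sqrt{1+a}$. This proves \eqref{eq:large1}.

\smallskip
\noindent$\bullet$ \emph{Second-order bound.}
With all functions evaluated at $Y^\alpha$,
\[
k''=\E\,\partial_\alpha^2\log\mu^\alpha+2\E[z\cdot\nabla\chi]+\E[z^\top\nabla^2\log\mu^\alpha\,z].
\]
The first term equals $-\E\chi^2$. Gaussian integration by parts gives $\E[z\cdot\nabla\chi]=\sqrt s\,\E[(z\cdot g)\chi]=\E\chi^2$. The last term equals $s^2\E[z^\top A_s^\alpha z]-s\zeta^2$. Since $\E\chi^2\le s\zeta^2$, we find $k''\le s^2\E[z^\top A_s^\alpha z]$. By \eqref{eq:twopoint},
\begin{equation}\label{eq:second}
\E R_s-\frac{\zeta^2}{2s}\le\int_0^1(1-\alpha)\,\E[z^\top A_s^\alpha z]\,d\alpha.
\end{equation}

\noindent$\bullet$ \emph{Combining the two bounds.}
Let $b'=\min\{b,\max\{a,d/\zeta^2\}\}$. By \eqref{eq:first}, $\E\Delta_{b',b}\le6\zeta^2$. On $[a,b']$ we use \eqref{eq:second}. As $a\ge r^{-2}$, we have $e^{w_{a,b'}}\le b'/a\le dr^2/\zeta^2$. Also $d+\E|X+\alpha z|^2\le2(D+r^2)$. Apply Jensen's inequality with the weight $|z|^2/\zeta^2$, and then Lemma \ref{lem:lieb} to the law of $X+\alpha z$:
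\[
\E[z^\top\Sigma^\alpha_{a,b'}z]\le\zeta^2\log\Big(\frac{r^2}{\zeta^2}\E\tr e^{\Sigma^\alpha_{a,b'}}\Big)\le\zeta^2\log\frac{2(D+r^2)\,d\,r^4}{\zeta^4}.
\]
Integrating against $(1-\alpha)\,d\alpha$ proves \eqref{eq:large2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Let $\delta=\big(\beta/(D(2+w))\big)^{C'}$, where $C'$ is a large absolute constant. Put $\lambda_0=10+2\log(D/\delta)$.

\smallskip
\noindent$\bullet$ \emph{A large set on which the excess is bounded.}
Let $r_j=2^jb^{-1/2}$ and $s_j=\max\{a,r_j^{-2}\}$, so that $s_0=b$. Let $j_*\ge0$ be the least integer with $r_{j_*}^2\ge d/(\delta(1+a))$. Then $j_*\le1+w+\log(d/\delta)$, and $r_j^2\le4d/\delta$ for $1\le j\le j_*$. We discard three kinds of sets. Since $\Delta$ is continuous, the witnesses $z(x)$ below can be chosen measurably from a countable dense set.

(a) For $0\le j\le j_*$, discard the points with $\E_x\tr e^{\Sigma_{a,s_j}}>De^{w_{a,s_j}}/\delta$. By Lemma \ref{lem:lieb} and Markov's inequality, they have mass at most $\delta$. At the remaining points,
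\[
\Delta_{a,s_j}(x,z)\le\big(\tfrac12\log(D/\delta)+\tfrac14\big)|z|^2\qquad\text{for }|z|\le r_j.
\]
This is trivial if $s_j=a$, and otherwise follows from Lemma \ref{lem:small}.

(b) For $1\le j\le j_*$, discard the points $x$ for which some $z$ with $r_j/2<|z|\le r_j$ satisfies
\[
\Delta_{s_j,b}(x,z)>\big(6+\tfrac12\log(160D^2/\delta^3)\big)|z|^2.
\]
Suppose these points had mass above $\delta$. Let $z(x)$ be a witness on this set and zero elsewhere. Then $\zeta^2\ge\delta r_j^2/4$ and $2(D+r_j^2)\le10D/\delta$. Taking expectations contradicts \eqref{eq:large2} on $[s_j,b]$. So the mass is at most $\delta$.

(c) Discard the points for which some $z$ with $|z|>r_{j_*}$ satisfies $\Delta_{a,b}(x,z)>10|z|^2$. First consider only witnesses with $|z|\le r$. Then \eqref{eq:large1} gives $10\zeta^2\le10\zeta\sqrt{d/(1+a)}$. Thus $\nu r_{j_*}^2\le\zeta^2\le d/(1+a)$, and $\nu\le\delta$. Letting $r\to\infty$ shows that the whole set has mass at most $\delta$.

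Let $\Omega$ be the set of remaining points. Adding the bounds from (a) and (b) on each shell, and using (c) beyond the last shell, we obtain
\begin{equation}\label{eq:contact}
\Delta_{a,b}(x,z)\le\lambda_0|z|^2\qquad\text{for all }x\in\Omega,\ z\in\R^d.
\end{equation}
The discarded mass is
\[
\nu_0:=\rho(\Omega^c)\le(2j_*+2)\delta\le2\big(2+w+\log(d/\delta)\big)\delta.
\]
As $D(2+w)/\beta\ge4$, this is at most $\beta$ when $C'$ is large.

\smallskip
\noindent$\bullet$ \emph{The convex envelope.}
Let $\Psi=\psi+(\lambda_0+\frac12)|x|^2$ and $\Theta=w+2\lambda_0+1$. By \eqref{eq:psi}, $\nabla^2\Psi\preceq\Theta I_d$. Define
\[
\vartheta(x)=\sup_z\big(\Delta_{a,b}(x,z)-\lambda_0|z|^2\big)\ge0,
\]
which vanishes on $\Omega$ by \eqref{eq:contact}. By \eqref{eq:psi-lower}, the tangent plane of $\Psi$ at $x$, lowered by $\vartheta(x)$, lies below $\Psi$ everywhere. Hence the convex envelope $\check\Psi$ is finite, and $0\le\Psi-\check\Psi\le\vartheta$.

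For any convex combination $x=\sum_i\pi_ix_i$ and any $y$,
\[
\check\Psi(x+y)+\check\Psi(x-y)\le\sum_i\pi_i\big(\Psi(x_i+y)+\Psi(x_i-y)\big)\le2\sum_i\pi_i\Psi(x_i)+\Theta|y|^2.
\]
Taking the infimum over such combinations bounds the second differences of $\check\Psi$ by $\Theta|y|^2$. So $\check\Psi$ is $C^{1,1}$, with $0\preceq\nabla^2\check\Psi\preceq\Theta I_d$. Set
\[
f=\tfrac12\big(\nabla\check\Psi-(2\lambda_0+1)x\big).
\]
Then $-(\lambda_0+\frac12)I_d\preceq\nabla f\preceq\frac w2I_d$ almost everywhere, which gives the claimed bounds for a suitable $C_1$.

\smallskip
\noindent$\bullet$ \emph{The approximation error.}
The function $\Psi-\check\Psi$ is nonnegative and has Hessian at most $\Theta I_d$. Therefore $|\nabla(\Psi-\check\Psi)|^2\le2\Theta(\Psi-\check\Psi)$, and so $|f-V|^2\le\Theta\vartheta/2$. In particular $f=V$ on $\Omega$.

Approximate the supremum defining $\vartheta$ by maxima over increasing finite sets containing $0$, and choose $z=0$ on $\Omega$. Then \eqref{eq:large1} and $\lambda_0\ge10$ give
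\[
\E_\rho\vartheta\le\sup_{\zeta\ge0}\big(10\zeta\nu_0^{1/4}\sqrt d-10\zeta^2\big)=\tfrac52d\sqrt{\nu_0}.
\]

For the Jacobians, $\nabla f=\nabla V$ almost everywhere on $\Omega$, because $f-V$ is locally Lipschitz and vanishes there. Elsewhere we use $\|\nabla f\|\le\Theta$ and $\|\nabla V(x)\|\le w+\E_x\|\Sigma_{a,b}\|$. Lemma \ref{lem:lieb} gives $\mathbb P(\|\Sigma_{a,b}\|>\log D+w+y)\le e^{-y}$, so $\E\|\Sigma_{a,b}\|^4\le C\Theta^4$. By Cauchy--Schwarz, $\E_\rho\|\nabla f-\nabla V\|_F^2\le Cd\Theta^2\sqrt{\nu_0}$. Altogether
\[
\|f-V\|_\rho^2\le Cd\Theta^2\sqrt{\nu_0},
\]
which is at most $\beta^2$ when $C'$ is large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Let $V'=V_{\rho_\tau}^{[\tau,t-\tau]}$. The semigroup property gives $V_\rho^{[2\tau,t]}=K_\tau V'$. The window $[\tau,t-\tau]$ has width at most $w$, and $D(\rho_\tau)\le2D(\rho)$. Theorem \ref{thm:lip}, applied to $\rho_\tau$, gives $f$ with $-\lambda I_d\preceq\nabla f\preceq\frac w2I_d$ and $\|f-V'\|_{\rho_\tau}\le\beta$.

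Put $u=hK_\tau f$. Then $\nabla u(x)=he^{-2\tau}\E\nabla f(e^{-\tau}x+\sigma_\tau g)$ has eigenvalues in $[-h\lambda,\frac12]\subset[-\frac12,\frac12]$. Differentiating the Gaussian kernel shows that $\nabla u$ is Lipschitz with constant at most $1/\sigma_\tau\le\tau^{-1/2}$. Finally, Jensen's inequality and $h\le1$ give
\[
\|u-hK_\tau V'\|_\rho\le\|f-V'\|_{\rho_\tau}\le\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
The first inequality follows from Lemma \ref{lem:block} and $H\ge0$. For the second, let $L=C\log(Q/\eps)$ with $C$ large. Apply Proposition \ref{prop:comp} with
\[
\tau=e^{-2L},\quad t=\lambda=L,\quad w=2L,\quad h=\frac1{2L},\quad\beta=\frac\eps{24LQ}.
\]
Then \eqref{eq:gain} and \eqref{eq:ou} give $H(\rho)\le4LG^*+12LQ\beta+3Qe^{-2L}\le4LG^*+\eps$.
\end{proof}

\subsection{Proofs in Section \ref{sec:generation}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
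By \eqref{eq:ou}, $H(p_0)\le Q/2$ and $\bar D:=3d+4H(p_0)\le2Q$. Put $\beta=\eps/(288LQm)$. Since $\ell\ge1$, the logarithms of $Q$, $1/\eps$, $L$ and $m$ are all $O(\ell+\log C_0)$. We can therefore fix an absolute constant $C_0$ such that
\begin{equation}\label{eq:C0}
L\ge C_1\log\frac{4Q(2+3Lm)}\beta,\qquad4Q^2m^4e^{-2L}\le\frac\eps8.
\end{equation}
Under (A2), define $\xi=10\sqrt{\bar D}\,\efm$. Then choose $c_0$ so small that, in both cases, $\xi\le\eta\eps/(96Lm)$.

Give an accepted block the weight $\omega=1$ if it is fine and $\omega=1/m$ if it is coarse. Let $\bar\omega_n$ be the total weight of the first $n$ blocks. We prove by induction that, whenever $n$ blocks have been accepted,
\begin{align}
H(p_n)+\eps&\le(H(p_0)+\eps)\,e^{-\eta\bar\omega_n/(48L)},\label{eq:ind1}\\
\log B_n&\le\ell+2L\bar\omega_n,\label{eq:ind2}\\
\sqrt{J(p_n)}&\le(1+2dn)B_n.\label{eq:ind3}
\end{align}
These hold for $n=0$. Assume them for some $n$, and write $\rho=p_n$.

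\smallskip
\noindent$\bullet$ \emph{Consequences of the induction hypothesis.}
We have $H(\rho)\ge0$ and $(H(p_0)+\eps)/\eps\le e^\ell$. So \eqref{eq:ind1} forces
\begin{equation}\label{eq:count}
\bar\omega_n\le48L\ell/\eta=m/2,\qquad n\le m\bar\omega_n\le m^2/2.
\end{equation}
By \eqref{eq:ind2}, $2\log B_n\le3Lm$. By \eqref{eq:ind1} and \eqref{eq:moment}, $D(\rho)\le\bar D$. By \eqref{eq:ind3},
\begin{equation}\label{eq:fisher}
I(\rho)\le(1+dm^2)^2B_n^2+2Q\le2Q^2m^4B_n^2.
\end{equation}

\noindent$\bullet$ \emph{The gains of the two candidates.}
Let $\tau_c=B_n^{-2}$ and $\tau_f=e^{-2L}B_n^{-2}$. Then
\[
\log\frac{\sigma_L^2}{\sigma_{\tau_c}^2}\le2\log B_n\le3Lm,\qquad\log\frac{\sigma_{2\tau_c}^2}{\sigma_{\tau_f}^2}\le\log\frac{2\tau_c}{\tau_f}\le3L.
\]
By \eqref{eq:C0}, Proposition \ref{prop:comp} applies with $\lambda=L$ and $h=1/w$ in each of the cases
\[
(\tau,t,w)=(\tau_c,L,3Lm)\qquad\text{and}\qquad(\tau,t,w)=(\tau_f,2\tau_c,3L).
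\]
These give exactly the windows and step sizes in \eqref{eq:windows}. The values of $h\lambda$ are $1/(3m)$ and $1/3$. So the class of each candidate contains a field $u^*$ with $\|u^*-hV\|_\rho\le\beta$, where $V$ is the averaged velocity of the candidate's window $[t_0,t_1]$.

We claim that each candidate satisfies
\begin{equation}\label{eq:candidate}
\hat G\ge\eta\Big[\frac h2\big(H(\rho_{t_0})-H(\rho_{t_1})\big)-3Q\beta\Big]-\xi.
\end{equation}
Under (A1), this follows from \eqref{eq:gain} applied to $u^*$, since $\sqrt{\bar D}\le Q$. Under (A2), inequality \eqref{eq:bessel} gives $h\|\hat V-V\|_\rho\le\efm$. The trained field then satisfies
\[
\|u-hV\|_\rho\le\|u^*-hV\|_\rho+2h\|\hat V-V\|_\rho+\efm\le\beta+3\efm\le1,
\]
and \eqref{eq:candidate} follows from \eqref{eq:gain} applied to $u$.

The two windows are adjacent. Adding \eqref{eq:candidate} for the fine candidate to $m$ times \eqref{eq:candidate} for the coarse one gives
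\[
2\Gamma\ge\hat G^f+m\hat G^c\ge\frac\eta{6L}\Big[H(\rho_{2\tau_f})-H(\rho_L)-36LQm\beta-\frac{12Lm\xi}\eta\Big].
\]
Each of the last two terms in the bracket is at most $\eps/8$ in size. By \eqref{eq:ou}, \eqref{eq:fisher} and \eqref{eq:C0}, we also have $H(\rho)-H(\rho_{2\tau_f})\le2\tau_fI(\rho)\le\eps/8$ and $H(\rho_L)\le e^{-2L}Q\le\eps/8$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac\eta{12L}\Big(H(p_n)-\frac\eps2\Big).
\end{equation}

\noindent$\bullet$ \emph{The algorithm stops.}
In this case $\Gamma\le\eta\eps/(24L)$, and \eqref{eq:Gamma} gives $H(p_n)\le\eps$.

\smallskip
\noindent$\bullet$ \emph{A block is accepted.}
In this case $\Gamma>\eta\eps/(24L)$. Adding three quarters of this inequality to one quarter of \eqref{eq:Gamma} gives $\Gamma\ge\eta(H(p_n)+\eps)/(48L)$. The accepted block has gain at least $\omega\Gamma$. By Lemma \ref{lem:block},
\[
H(p_{n+1})+\eps\le\Big(1-\frac{\eta\omega}{48L}\Big)(H(p_n)+\eps),
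\]
which proves \eqref{eq:ind1} for $n+1$.

A fine block increases $\log B_n$ by $L+\log2$, and a coarse block increases it by at most $1/m$. Both increments are at most $2L\omega$, which proves \eqref{eq:ind2}. The accepted class $\calU(\kappa,B)$ has $B\ge B_n$. So Lemma \ref{lem:block} gives
\[
\sqrt{J(p_{n+1})}\le\frac{(1+2dn)B+2dB}{1-\kappa}=\big(1+2d(n+1)\big)B_{n+1},
\]
which is \eqref{eq:ind3}. This completes the induction.

By \eqref{eq:count}, at most $m^2/2$ blocks are accepted. When the algorithm stops we have $H(p_N)\le\eps$, and \eqref{eq:dpi} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:early}]
Let $x\sim P$. The score of $p_0$ at $x_\delta$ is $-\E[g\mid x_\delta]/\sigma_\delta$, so $J(p_0)\le d/\sigma_\delta^2\le d/\delta$. Also $M_2(p_0)\le M_2(P)+d$ and $2d\le d/\delta$, so the stated $Q$ is admissible. The coupling $(x,x_\delta)$ gives the Wasserstein bound.
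\end{proof}

\section{Discussion}\label{sec:discuss}

Theorem \ref{thm:main} reduces learning a distribution in KL divergence to polylogarithmically many convex least-squares problems over near-identity maps. Each of them needs to be solved only weakly. The reduction relies on the defining feature of LFM, namely that every block is trained on the actual output of its predecessors.

Several questions remain open. First, our results concern population losses, and the benchmark in (A1) is the whole class $\calU(\kappa,B)$. A Lipschitz field in high dimension can still require a very large network and many samples. Bounds on these quantities would need structural assumptions on the data that survive the pushforwards.

Second, the proof uses the one-sided constraint and the resolution schedule to control the roughness created by training. The resolution bound $B_n$ may grow to $e^{O(\ell^3/\eta)}$. We do not know whether the constraint $\|\nabla u\|\le1/2$ alone gives polylogarithmic depth. We also do not claim that the exponent $4$, or the factor $\sqrt{d+H(p_0)}$ in (A2), is optimal.

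Finally, the guarantee is in KL divergence, whereas \cite{lfm} controls the stronger $\chi^2$ divergence under its regularity assumptions. The constants in Algorithm \ref{alg} were chosen for the proof, and the method has not been tested numerically.

\end{document}
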